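\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Sharp Threshold for Sampling on Product Manifolds:\\ Log-Sobolev meets Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
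\maketitle

\begin{abstract}
Guarantees for Langevin algorithms on a manifold typically assume that the potential $f$ has $L$-Lipschitz gradient and that $e^{-f}$ has a good log-Sobolev constant. We determine exactly when the first assumption implies the second on the powers $N^k$ of an arbitrary closed manifold $N$, and we show that otherwise no efficient sampler exists. The answer is a Riemannian invariant $L_c(N)>0$, defined by a variational problem on $N$ alone. If $L<L_c(N)$, every target satisfies a log-Sobolev inequality with a constant independent of $k$, and the Geodesic Langevin Algorithm needs $\widetilde O(k)$ steps. If $L=L_c(N)$, it needs polynomially many. If $L>L_c(N)$, every algorithm needs $e^{\Omega(k)}$ queries, even with access to all derivatives of $f$. The threshold always lies strictly beyond the Bakry--\'Emery condition, and it is positive even in negative curvature. For the standard torus we compute it exactly: $L_c=0.7753\ldots$
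\end{abstract}

\section{Introduction}
We study the task of drawing a sample from a distribution $\nu_f\propto e^{-f}$ on a closed Riemannian manifold $M$. In applications the dimension of $M$ is often large because $M=N^k$ consists of many copies of one small manifold. Angles give tori, low-rank relaxations of semidefinite programs give products of spheres \cite{LE}, and synchronization problems and lattice gauge theories give products of compact groups.

\paragraph{Geodesic Langevin Algorithm (GLA).}
Wang, Lei and Panageas \cite{WLP} proposed an algorithm which, in normal coordinates at the current point, reads
\begin{equation}\label{GLA}
X_{m+1}=\Exp_{X_m}\bigl(-\epsilon\grad f(X_m)+\sqrt{2\epsilon}\,\xi_m\bigr),
\end{equation}
where $\xi_m$ is a standard Gaussian tangent vector. Their bound involves the Lipschitz constant $L$ of $\grad f$ and the log-Sobolev constant $\alpha$ of $\nu_f$. The first can be read off from $f$, while the second is usually unknown. To choose the stepsize, \cite[Section 3.3]{WLP} suggests bounding $\alpha$ from the geometry of $M$, through the estimate $\alpha\ge\pi^2/((1+2\pi)\operatorname{diam}(M)^2)$ for nonnegative Ricci curvature. That estimate concerns the volume measure, which is the case $f=0$. This leads to two questions.
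\begin{quote}
For which $L$ does the geometry of $M$ control the log-Sobolev constant of every target? When it does not, can some other algorithm succeed?
\end{quote}
We answer both for every closed connected manifold $N$.

\begin{theorem}[Informal]\label{informal}
There is a number $L_c=L_c(N)\in(0,\infty)$, given by Definition \ref{def:Lc}, with the following properties for potentials with $L$-Lipschitz gradient on $M=N^k$.
\begin{enumerate}
\item If $L<L_c$, every target has spectral gap at least $L_c-L$ and log-Sobolev constant at least $c(L_c-L)^C$, where $c,C$ depend only on $N$. GLA reaches total variation error $\delta$ in $\widetilde O(k/\delta^2)$ steps.
\item If $L=L_c$, GLA reaches error $\delta$ in $\mathrm{poly}(k,1/\delta)$ steps.
\item If $L>L_c$, the log-Sobolev constant can be $e^{-\Omega(k)}$, and every algorithm needs $e^{\Omega(k)}$ queries on some target.
\end{enumerate}
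For the torus $(\mathbb{R}/2\pi\mathbb{Z})^k$ the threshold is $L_c=0.7753\ldots$
\end{theorem}

In particular, if any algorithm samples this class with a subexponential number of queries, then GLA samples it with a polynomial number. The technical contributions are:
\begin{itemize}
\item An invariant $L_c$ that obeys the product rule of a Ricci lower bound, $L_c(N\times N')=\min\{L_c(N),L_c(N')\}$, and is always positive and strictly larger than the smallest Ricci curvature (Proposition \ref{prop:basic} and Theorem \ref{thm:product}).
\item A random pinning argument that passes from the spectral gap to the log-Sobolev inequality without any loss in $k$, all the way up to the threshold (Theorem \ref{thm:LSI}).
\item A construction that turns a failure of the defining inequality on $N$ into a hard instance on $N^k$ (Theorem \ref{thm:lower}), together with a reduction from Max-Cut for explicitly given potentials (Proposition \ref{prop:cut}).
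\item The exact solution of the variational problem on the circle (Theorem \ref{thm:circle}).
\end{itemize}

\textbf{Comparison to literature.} The Bakry--\'Emery criterion \cite{BE} gives $\alpha\ge\kappa-L$ when $\Ric\ge\kappa$. It says nothing on a torus, and our results show that it misses the threshold for every $N$. Bauerschmidt and Bodineau \cite{BB} prove a dimension-free log-Sobolev inequality on products of spheres under a spectral condition, for quadratic interactions. The closest result for general interactions is on the discrete cube. There Anari, Jain, Koehler, Pham and Vuong \cite[Theorem 2]{AJKPV} show that a sufficiently small Hessian gives an optimal-order spectral gap, and entropy inequalities that lose a power of the dimension. The closest matching pair of upper and lower bounds is for quadratic Ising Hamiltonians \cite{EKZ,GKK}. We are not aware of a published sharp threshold for general smooth potentials on the powers of any closed manifold.

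\section{Related Works}
Vempala and Wibisono \cite{VW} analyzed the Euclidean Langevin algorithm under a log-Sobolev inequality. The extension to GLA in \cite{WLP} is conditional on bounds for the joint densities of the iterates, and we do not use it. Schemes with exact Brownian increments are studied in \cite{LE,GV}, and the geodesic scheme in Wasserstein distance and in weak error in \cite{CZS,BLST}. Proximal and Metropolis samplers appear in \cite{GBM,Jiang}. The rates in these papers depend on an isoperimetric or contraction constant of the target. Bounds on that constant under structural assumptions on $f$ are given in \cite{LE,Capel}. Our discretization estimate adapts the Girsanov argument of Dalalyan \cite{Dal}. It is included to keep the proof self-contained, and we claim no novelty for its rate.

Dimension-free inequalities for spin systems have a long history. The method of Helffer, as presented by Ledoux \cite{Ledoux}, gives a spectral gap when the one-site gaps dominate the off-diagonal part of the Hessian. The log-Sobolev criterion of Otto and Reznikoff \cite{OR} uses the supremum of each mixed derivative separately, and so requires much more than a bound on the operator norm. Our product rule adapts the induction on dimension of Brascamp and Lieb \cite{BL}. The idea of revealing coordinates one after another goes back to the martingale method of Lu and Yau \cite{LY}, and random pinnings are central in \cite{CLV,CE}.

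The model for a sharp computational threshold is the pair of theorems of Weitz \cite{Weitz} and Sly \cite{Sly} on the hard-core model. Our Max-Cut reduction follows the gadget method of \cite{Sly}, with mean-field gadgets as in \cite{GKK}. Hiding the mass behind an uninformative region is a standard way to prove query lower bounds in $\mathbb{R}^n$, see for example \cite{GLR,ZS}. What we add is a way of doing so with an arbitrarily small excess over $L_c$.

\section{Preliminaries}
We refer to \cite{Hsu} for diffusions on manifolds and to \cite{BGL} for functional inequalities. Appendix \ref{app:background} states the standard facts that we use.

\subsection{Riemannian geometry}
All manifolds are smooth, closed and connected, products carry the product metric, and $dx$ is the volume measure. The factor $N$ has dimension $d\ge1$, diameter $D$, smallest Ricci curvature $\kappa$ and first nonzero Laplace eigenvalue $\lambda_1$. For a symmetric operator $B$ we write $B[v]=\langle Bv,v\rangle$. A scalar added to an operator stands for that multiple of the identity.

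\begin{definition}[Lipschitz gradient]
Let $\norm{\Hess f}$ be the maximum over $M$ of the operator norm of the Hessian. We denote by $\F(M,L)$ the set of smooth $f$ with $\norm{\Hess f}\le L$. These are the smooth functions whose gradient is $L$-Lipschitz with respect to parallel transport.
\end{definition}

The gradient vanishes at a maximum point and at a minimum point. Integrating along minimizing geodesics therefore gives, for $f\in\F(M,L)$,
\begin{equation}\label{osc}
|\grad f|\le L\operatorname{diam}(M),\qquad \osc f:=\max f-\min f\le \tfrac14L\operatorname{diam}(M)^2 .
\end{equation}

\subsection{Distributions on manifold}
Let $\nu_f$ be the probability measure proportional to $e^{-f}dx$. We identify measures with their densities. The KL divergence and the relative Fisher information are
\[
H(\rho|\nu)=\int\log\frac{\rho}{\nu}\,d\rho,\qquad I(\rho|\nu)=\int\Bigl|\grad\log\frac{\rho}{\nu}\Bigr|^2d\rho ,
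\]
and $\TV\in[0,1]$ is the total variation distance.

\begin{definition}[Spectral gap and log-Sobolev constant]
The numbers $\lambda(\nu)$ and $\alpha(\nu)$ are the largest constants such that
\[
\lambda(\nu)\Var_\nu\varphi\le\int|\grad\varphi|^2d\nu,\qquad 2\alpha(\nu)H(\rho|\nu)\le I(\rho|\nu)
\]
for all smooth functions $\varphi$ and all smooth positive probability densities $\rho$.
\end{definition}

One always has $\alpha\le\lambda$. By the Holley--Stroock principle, adding a function $b$ to the potential changes either constant by a factor of at most $e^{\osc b}$. The Langevin diffusion has generator $\Delta-\langle\grad f,\grad\cdot\rangle$, and its law $\pi_t$ satisfies
\begin{equation}\label{decay}
H(\pi_t|\nu_f)\le e^{-2\alpha(\nu_f)t}H(\pi_0|\nu_f).
\end{equation}

\subsection{Query model}
A sampling algorithm knows $N$, $k$ and $L$, and has unlimited randomness and computation. It queries points of $N^k$ adaptively and then outputs a point. GLA uses only the gradient at each queried point. Our lower bound holds even if a query returns all derivatives of $f$ at that point, including its value.

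\section{Main Results}\label{MainResults}
\subsection{Technical Overview}
\paragraph{Marginals stay smooth.}
We define $L_c(N)$ as the largest $R$ for which smooth potentials on $N$ with Hessian smaller than $R$ satisfy the Brascamp--Lieb inequality, with $R$ in the place of the Ricci tensor. This inequality is what one needs to integrate out a factor without increasing $\norm{\Hess f}$. Below the threshold the class of targets is thus closed under both conditioning and marginalization, and the inequality passes from $N$ to $N^k$ with no loss.

\paragraph{From variance to entropy.}
Reveal each coordinate independently with probability $t$. The entropy carried by one more coordinate is bounded by a weighted geometric mean of a Fisher information and a squared weak norm. We can sum the Fisher informations over the revealed coordinates, and the weak norms over the hidden ones. Whether a given coordinate is revealed is independent of the others, so both estimates apply at once, at costs $1/t$ and $1/(1-t)$. Neither cost is integrable on $(0,1)$, but their weighted geometric mean is.

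\paragraph{Hiding an instability.}
Suppose that a potential $V$ and a test function $\varphi$ violate the inequality. Then a mean-field interaction through the average of $\pm\varphi(x_i)$ can move almost all the mass of $\nu_V^{\otimes k}$ while respecting the Hessian bound. We give this interaction a small amplitude, which makes all cutoff errors small, and we switch it off where the average is close to zero. With random signs, an algorithm does not find the region where it is on.

\subsection{The Critical Constant}
\begin{definition}[Critical constant]\label{def:Lc}
A number $R>0$ is \emph{admissible} for $N$ if
\begin{equation}\label{BL}
\Var_{\nu_V}\varphi\le\int_N(R+\Hess V)^{-1}[\grad\varphi]\,d\nu_V
\end{equation}
for all smooth $V,\varphi:N\to\mathbb{R}$ with $\norm{\Hess V}<R$. The supremum of the admissible numbers is denoted by $L_c(N)$.
\end{definition}

\begin{proposition}\label{prop:basic}
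The admissible numbers form the interval $(0,L_c(N)]$, and
\[
\max\{\kappa,0\}<L_c(N)\le\lambda_1 .
\]
Every $R>0$ with $2Re^{RD^2/4}\le\lambda_1$ is admissible. In particular $L_c(N)\ge5/(2D^2)$ if $\kappa\ge0$.
\end{proposition}

For the unit sphere this gives $d-1<L_c(S^d)\le d$. The next lemma integrates out one factor.

\begin{lemma}\label{lem:marginal}
Let $R$ be admissible for $N$, let $N'$ be any closed manifold, and let $f\in\F(N'\times N,L)$ with $L<R$. Write $\E_x$ and $\Var_x$ for expectation and variance under $\nu_{f(x,\cdot)}$. Then
\[
\tilde f(x)=-\log\int_Ne^{-f(x,y)}dy
\]
belongs to $\F(N',L)$. Moreover, for smooth $\varphi$ on $N'\times N$ and $\tilde\varphi(x)=\E_x\varphi$,
\begin{equation}\label{onestep}
\Var_x\varphi+(R+\Hess\tilde f)^{-1}[\grad\tilde\varphi](x)\le\E_x\,(R+\Hess f)^{-1}[\grad\varphi].
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:product}
$L_c(N'\times N)=\min\{L_c(N'),L_c(N)\}$. Consequently $L_c(N^k)=L_c(N)$, and
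\[
\lambda(\nu_f)\ge L_c(N)-L\qquad\text{for all }k\ge1,\ L<L_c(N),\ f\in\F(N^k,L).
\]
\end{theorem}

\begin{proof}
Let $R$ be admissible for both factors and $\norm{\Hess f}<R$. By Lemma \ref{lem:marginal}, inequality \eqref{BL} applies to $\tilde f$ on $N'$. Insert it in
$\Var_{\nu_f}\varphi=\int\Var_x\varphi\,d\nu_{\tilde f}+\Var_{\nu_{\tilde f}}\tilde\varphi$
and use \eqref{onestep}. This proves that $R$ is admissible for the product. The converse follows by taking $V$ and $\varphi$ that depend on one factor only. The gap bound is \eqref{BL} on $N^k$ with $R=L_c(N)$.
\end{proof}

\begin{theorem}\label{thm:circle}
Let $z=0.69155\ldots$ be the smallest positive root of
\begin{equation}\label{root}
(1+z)\,e^{-z^2/2}\int_0^ze^{s^2/2}ds=1 .
\end{equation}
Then $L_c(\mathbb{R}/2\pi\mathbb{Z})=(4z/\pi)^2=0.7753\ldots$
\end{theorem}

The circle has $\kappa=0$ and $\lambda_1=1$, so neither classical invariant gives the threshold.

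\subsection{Convergence Analysis}
From now on we work under two assumptions.
\begin{assumption}
$M=N^k$, where $N$ is closed and connected.
\end{assumption}
\begin{assumption}
$f\in\F(M,L)$.
\end{assumption}
No symmetry, sparsity or bound on higher derivatives is required of $f$. We write $L_c=L_c(N)$. The letters $c,C$ denote positive constants that depend only on $N$ and may change from line to line.

\begin{theorem}\label{thm:LSI}
If $L<L_c$, then $\alpha(\nu_f)\ge c(L_c-L)^C$. If $L=L_c$, then $\alpha(\nu_f)\ge ck^{-C}$.
\end{theorem}

By \eqref{decay}, below the threshold the KL divergence decays along the Langevin diffusion at a rate that does not depend on $k$. The following theorem transfers this to the algorithm.

\begin{theorem}\label{thm:GLA}
Let $L\le L_c$ and $\epsilon\le c$. Start GLA from the uniform distribution and let $\rho_m$ be the law of $X_m$. Then
\[
\TV(\rho_m,\nu_f)\le C\sqrt k\,\bigl(e^{-\alpha(\nu_f)m\epsilon}+\epsilon\sqrt m\,\bigr).
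\]
\end{theorem}

Let $\alpha_0\le1$ be a lower bound for $\alpha(\nu_f)$ supplied by Theorem \ref{thm:LSI}, and let $\delta\le1/2$. Put $t=\alpha_0^{-1}\log(Ck/\delta)$, $\epsilon=c\delta^2/(kt)$ and $m=\lceil t/\epsilon\rceil$. Then the error is at most $\delta$ after
\[
m\le\frac{Ck}{\alpha_0^2\,\delta^2}\log^2\frac{k}{\delta}
\]
steps. This proves parts 1 and 2 of Theorem \ref{informal}, with a stepsize that depends only on $N,k,L,\delta$.

\subsection{Lower Bounds}
In this subsection and its proofs the constants may also depend on $L$.

\begin{theorem}\label{thm:lower}
Let $L>L_c$. For all sufficiently large $k$ the following hold.
\begin{enumerate}
\item For every algorithm that makes at most $e^{ck}$ queries there is $f\in\F(N^k,L)$ on which the law $\rho$ of its output satisfies $\TV(\rho,\nu_f)\ge1-e^{-ck}$.
\item There is $f\in\F(N^k,L)$ with $\alpha(\nu_f)\le\lambda(\nu_f)\le e^{-ck}$.
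\end{enumerate}
\end{theorem}

Part 2 shows that the diameter estimate quoted in the introduction fails for general targets as soon as $L>L_c$. The obstruction also persists when the algorithm is handed a formula for $f$.

\begin{proposition}\label{prop:cut}
Let $L>L_c$. To every graph on $p\ge3$ vertices one can assign an explicit $f\in\F(N^k,L)$, with $k\le Cp^4$, and an explicit map from $N^k$ to cuts, such that a sample of $\nu_f$ gives a maximum cut with probability at least $0.9$. Both are formulas of polynomial size, built from arithmetic, signs, and finitely many smooth functions that depend only on $N$ and $L$.
\end{proposition}

In any model of computation in which those fixed functions can be evaluated efficiently, a polynomial-time sampler with error $1/4$ would therefore solve Max-Cut in randomized polynomial time.

\section{Conclusion}
On the powers of a closed manifold, one number decides whether potentials with $L$-Lipschitz gradient can be sampled efficiently. Up to $L_c(N)$ the log-Sobolev hypothesis holds automatically and GLA is efficient. Beyond it, no algorithm is efficient in the worst case. We have not optimized the polynomial exponents, and the guarantee for the discrete algorithm is in total variation rather than in KL divergence. The exact value of $L_c$ for spheres of dimension at least two and for nonabelian compact groups remains open, as does the true order of the worst log-Sobolev constant at $L=L_c$.

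\newpage
\appendix

\section{More background}\label{app:background}
\subsection{Calculus on manifold}
For $\mathcal{L}=\Delta-\langle\grad V,\grad\cdot\rangle$, the integrated Bochner formula is
\begin{equation}\label{bochner}
\int(\mathcal{L}\psi)^2d\nu_V=\int\Bigl(|\Hess\psi|_{\mathrm{HS}}^2+(\Ric+\Hess V)[\grad\psi]\Bigr)d\nu_V .
\end{equation}
If $V\in\F(N,L_c)$ and $\mu=\nu_V$, then $c\le\mu\le C$ and $|\grad V|\le C$ by \eqref{osc}. The Sobolev--Poincar\'e inequality on $N$ therefore provides an exponent $q_*>2$, depending only on $d$, with
\begin{equation}\label{sobolev}
\norm{u-\E_\mu u}_{L^{q_*}(\mu)}\le C\norm{\grad u}_{L^2(\mu)} .
\end{equation}

\subsection{Entropy}
We use the chain rule for $H$, Pinsker's inequality, and the variational inequality
\begin{equation}\label{DV}
\E_\rho\psi\le H(\rho|\nu)+\log\E_\nu e^{\psi}.
\end{equation}
Write $\Ent_\mu h=\E_\mu(h\log h)-\E_\mu h\log\E_\mu h$. For $v=u-\E_\mu u$, Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that $\Ent_\mu u^2\le\Ent_\mu v^2+2\norm{v}_2^2$. For $q>2$, Jensen's inequality gives $\Ent_\mu v^2\le\frac q{q-2}\norm v_2^2\log(\norm v_q^2/\norm v_2^2)$. Hence
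\begin{equation}\label{rothaus}
\Ent_\mu u^2\le\Bigl(2+\frac q{q-2}\Bigr)\norm{u-\E_\mu u}_{L^q(\mu)}^2 .
\end{equation}

\subsection{Stochastic analysis on manifold}
Let $p_t(x,y)$ be the kernel of $e^{t\Delta}$ on $N$, and let $r_0$ be half the injectivity radius. The short-time expansion and the Gaussian upper bound give, uniformly for $t\le1$,
\begin{align}
p_t(x,y)&=(4\pi t)^{-d/2}\exp\Bigl(-\frac{\dist(x,y)^2}{4t}+O\bigl(t+\dist(x,y)^2\bigr)\Bigr)\quad\text{if }\dist(x,y)\le r_0,\label{heat1}\\
\int_N&\dist(x,y)^{2j}p_t(x,y)\,dy\le Ct^j\qquad(j=1,2).\label{heat2}
\end{align}
For bounded $\psi$ and all $t>0$,
\begin{equation}\label{heat3}
\norm{\grad e^{t\Delta}\psi}_\infty\le Ct^{-1/2}\norm\psi_\infty,\qquad\norm{\Hess e^{t\Delta}\psi}\le Ct^{-1}\norm\psi_\infty .
\end{equation}
See \cite[Chapter 5]{Hsu} for short-time estimates of the heat kernel and its derivatives. For $t\ge1$ the left sides of \eqref{heat3} decay exponentially, by the spectral gap.

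\section{Missing proofs of Section \ref{MainResults}}
\subsection{Proof of Proposition \ref{prop:basic}}
Decreasing $R$ shrinks the class of potentials and increases the right side of \eqref{BL}. So the admissible numbers form an interval. Taking $V=0$ shows that they are at most $\lambda_1$. If $\norm{\Hess V}<L_c$, we may let $R\uparrow L_c$ in \eqref{BL}, so the interval contains its right endpoint.

Let $\norm{\Hess V}<R$. By \eqref{osc} and Holley--Stroock, $\lambda(\nu_V)\ge\lambda_1e^{-RD^2/4}$. Also $(R+\Hess V)^{-1}\ge1/(2R)$. Hence $R$ is admissible if $2Re^{RD^2/4}\le\lambda_1$, and so $L_c>0$. If $\kappa\ge0$, then $\lambda_1\ge\pi^2/D^2$ by \cite{ZY}, and $R=5/(2D^2)$ qualifies because $5e^{5/8}<\pi^2$.

It remains to prove $L_c>\kappa$ when $\kappa>0$. Choose $R>\kappa$ with $R\le\kappa+(\lambda_1/d)e^{-RD^2/4}$, and let $\norm{\Hess V}<R$. For every smooth $\psi$,
\[
\int|\Hess\psi|_{\mathrm{HS}}^2dx\ge\frac1d\int(\Delta\psi)^2dx\ge\frac{\lambda_1}d\int|\grad\psi|^2dx .
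\]
Replacing $dx$ by $d\nu_V$ in the outer terms costs at most a factor $e^{RD^2/4}$. With $A=R+\Hess V$, formula \eqref{bochner} then gives $\int(\mathcal{L}\psi)^2d\nu_V\ge\int A[\grad\psi]d\nu_V$. Solve $-\mathcal{L}\psi=\varphi-\E_{\nu_V}\varphi$. By Cauchy--Schwarz,
\[
\Var_{\nu_V}\varphi=\int\langle\grad\varphi,\grad\psi\rangle d\nu_V\le\Bigl(\int A^{-1}[\grad\varphi]d\nu_V\Bigr)^{1/2}(\Var_{\nu_V}\varphi)^{1/2}.
\]
Thus $R$ is admissible.\qed

\subsection{Proof of Lemma \ref{lem:marginal}}
Fix $x\in N'$ and $v\in T_xN'$. Let $f_v(y)$ and $\varphi_v(y)$ be the derivatives of $f$ and $\varphi$ at $(x,y)$ in the direction $(v,0)$. Split $B=R+\Hess f$ into blocks $B_{ij}$ according to $T_xN'\oplus T_yN$, and put $\tilde B=R+\Hess\tilde f$. Since the metric is a product, $\grad_yf_v=B_{21}v$ and $B_{22}=R+\Hess f(x,\cdot)$. Differentiating along the geodesic with initial velocity $v$ gives
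\begin{equation}\label{derivs}
\tilde B[v]=\E_xB_{11}[v]-\Var_xf_v,\qquad\langle\grad\tilde\varphi,v\rangle=\E_x\varphi_v-\Cov_x(\varphi,f_v).
\end{equation}
The first identity gives $\tilde B[v]\le(R+L)|v|^2$. Applying \eqref{BL} to the potential $f(x,\cdot)$ and the function $f_v$ gives
\[
\tilde B[v]\ge\E_x\bigl(B_{11}[v]-B_{22}^{-1}[B_{21}v]\bigr)=\E_x\min_wB[(v,w)]\ge(R-L)|v|^2 .
\]
Hence $\norm{\Hess\tilde f}\le L$.

Next apply \eqref{BL} to $\varphi(x,\cdot)-f_v$. By \eqref{derivs},
\begin{align*}
\Var_x\varphi+2\langle\grad\tilde\varphi,v\rangle-\tilde B[v]
&=\Var_x(\varphi-f_v)+\E_x\bigl(2\varphi_v-B_{11}[v]\bigr)\\
&\le\E_x\bigl(B_{22}^{-1}[\grad_y\varphi-B_{21}v]+2\varphi_v-B_{11}[v]\bigr)\\
&=\E_x\max_w\bigl(2\langle\grad\varphi,(v,w)\rangle-B[(v,w)]\bigr)\\
&\le\E_xB^{-1}[\grad\varphi].
\end{align*}
Maximizing the left side over $v$ gives \eqref{onestep}.\qed

\subsection{Proof of Theorem \ref{thm:circle}}
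Put $L_*=(4z/\pi)^2<1$ and $S(\theta)=\sin\theta\cos\theta$. Let $\vartheta$ solve
\begin{equation}\label{model}
\vartheta'=1+tS(\vartheta),\qquad\vartheta(0)=0 .
\end{equation}
Then $w=\tan\vartheta$ solves $w'=1+tw+w^2$. The function $F(t)=e^{-t^2/2}\int_0^te^{s^2/2}ds$ satisfies $F'=1-tF$, and substitution shows that $w=F/F'$ as long as $F'>0$. By \eqref{root}, $\vartheta$ therefore increases from $0$ to $\pi/4$ on $[0,z]$.

We will consider nonzero solutions of
\begin{equation}\label{ode}
Y''-pY'+Y=0 .
\end{equation}
Writing $(Y,Y')=\varrho(\sin\theta,\cos\theta)$ with $\varrho>0$, the angle satisfies $\theta'=1-pS(\theta)$.

\paragraph{Every $R<L_*$ is admissible.}
Suppose that $V$, with $\max|V''|<R$, violates \eqref{BL}. For $s\in[0,1]$, consider the supremum over nonconstant $\varphi$ of the ratio of the left side of \eqref{BL} to its right side, for the potential $sV$. It is continuous in $s$, equals $R<1$ at $s=0$, and exceeds $1$ at $s=1$. After replacing $V$ by some $sV$ we may assume that it equals $1$.

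This is a regular periodic Sturm--Liouville problem, so the supremum is attained by a smooth $\varphi\ne0$ of mean zero. In terms of $Y=\varphi'/(R+V'')$, the Euler--Lagrange equation is $-Y'+V'Y=\varphi$. Differentiating it gives
\begin{equation}\label{Yeq}
Y''-V'Y'+RY=0 .
\end{equation}
In the variable $t=\sqrt R\,x$ this is \eqref{ode}, with $p=V'/\sqrt R$, on a circle of length $\ell=2\pi\sqrt R<8z$. The function $p$ is $1$-Lipschitz and has mean zero, so $|p|\le\ell/4<2$. Hence $\theta'>0$, and $\theta$ increases by at least $2\pi$ over one period.

We claim that for each $\theta_0\in\frac\pi2\mathbb{Z}$, the angle needs time at least $2z$ to pass from $\theta_0-\pi/4$ to $\theta_0+\pi/4$. Four consecutive passages then give $\ell\ge8z$, a contradiction.

Let $\theta(t_0)=\theta_0$. For $u\in[0,\pi/4]$ define $t_\pm(u)\ge0$ by $\theta(t_0\pm t_\pm(u))=\theta_0\pm u$. Put $\iota=\cos2\theta_0\in\{1,-1\}$ and $b=-\iota p(t_0)$. Since $S(\theta_0\pm u)=\pm\iota S(u)$ and $p$ is $1$-Lipschitz,
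\[
0<\frac1{t_\pm'(u)}=1\mp\iota\,p(t_0\pm t_\pm(u))\,S(u)\le1+(t_\pm(u)\pm b)S(u).
\]
By convexity of $1/x$ on $(0,\infty)$, the mean $\bar t=(t_++t_-)/2$ satisfies
\[
\bar t\,'(u)\ge\frac1{1+\bar t(u)S(u)},\qquad\bar t(0)=0 .
\]
The corresponding differential equation is solved by the inverse function of $\vartheta$. The comparison principle gives $\bar t(\pi/4)\ge z$, which is the claim.

\paragraph{No $R>L_*$ is admissible.}
Let $p$ be the $4z$-periodic function equal to $-t$ on $[-z,z]$ and to $t-2z$ on $[z,3z]$. Let $Y$ solve \eqref{ode} with $Y(0)=0$ and $Y'(0)=1$. By \eqref{model}, its angle is $\vartheta(t)$ on $[0,z]$ and $\pi/2-\vartheta(2z-t)$ on $[z,2z]$. Thus $Y'(2z)=0$. Since $p$ is odd about $0$ and about $2z$, uniqueness shows that $Y$ is odd about $0$ and even about $2z$. Hence $Y$ has period $8z=2\pi\sqrt{L_*}$.

Undoing the scaling gives $V\in C^{1,1}$ on $\mathbb{R}/2\pi\mathbb{Z}$, with $V''=\pm L_*$ almost everywhere, and a nonzero periodic solution of \eqref{Yeq} with $L_*$ in place of $R$. Put $\varphi=-Y'+V'Y$. Then $\varphi$ is Lipschitz, $\varphi e^{-V}=-(Ye^{-V})'$, and $\varphi'=(L_*+V'')Y$. Integration by parts gives, for $R>L_*$,
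\[
\Var_{\nu_V}\varphi=\int(L_*+V'')Y^2d\nu_V>\int\frac{(L_*+V'')^2}{R+V''}Y^2d\nu_V=\int\frac{(\varphi')^2}{R+V''}d\nu_V .
\]
Mollify $V$ and $\varphi$. The bound $|V''|\le L_*<R$ is preserved, and both sides converge by dominated convergence. So a smooth pair violates \eqref{BL}.\qed

\subsection{Proof of Theorem \ref{thm:LSI}}
For a signed measure $\sigma$ on $N$ with total mass zero, define the weak norm
\[
\norm\sigma_*=\sup\Bigl\{\int\varphi\,d\sigma:\ \varphi\in\F(N,1)\Bigr\}.
\]

\begin{lemma}\label{lem:site}
There is $\beta\in(0,1)$, depending only on $N$, such that for $V\in\F(N,L_c)$, $\mu=\nu_V$ and every smooth positive probability density $\rho$ on $N$,
\[
H(\rho|\mu)\le C\,I(\rho|\mu)\qquad\text{and}\qquad H(\rho|\mu)\le C\,I(\rho|\mu)^{1-\beta}\norm{\rho-\mu}_*^{2\beta}.
\]
\end{lemma}

\begin{proof}
Write $H$ and $I$ for the two quantities, and put $u=\sqrt{\rho/\mu}$, $v=u-\E_\mu u$ and $\sigma=\rho-\mu$. Then $H=\Ent_\mu u^2$ and $I=4\E_\mu|\grad u|^2$. Fix $q\in(2,q_*)$. By \eqref{rothaus} and \eqref{sobolev}, $H\le C\norm v_q^2\le CI$.

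Define $\gamma\in(0,1)$ by $1/q=\gamma+(1-\gamma)/q_*$. Since $|u-1|\le|u^2-1|$, we have $\norm v_{L^1(\mu)}\le2\norm\sigma_1$, where norms of $\sigma$ refer to $dx$. H\"older's inequality and \eqref{sobolev} give
\begin{equation}\label{site1}
H\le C\norm\sigma_1^{2\gamma}I^{1-\gamma}.
\end{equation}
Pinsker's inequality gives $\norm\sigma_1\le C\sqrt I$. As $\grad\sigma=2\mu u\grad u-\sigma\grad V$, also $\norm{\grad\sigma}_1\le C\sqrt I$. Let $\psi$ be the sign of $\sigma$. By \eqref{heat3}, for every $t>0$,
\[
\norm\sigma_1=\int\sigma\,e^{t\Delta}\psi\,dx+\int_0^t\!\!\int\langle\grad\sigma,\grad e^{s\Delta}\psi\rangle\,dx\,ds\le\frac Ct\norm\sigma_*+C\sqrt{tI}.
\]
Optimizing in $t$ yields $\norm\sigma_1\le CI^{1/3}\norm\sigma_*^{1/3}$. Substitute this in \eqref{site1} and take $\beta=\gamma/3$.
\end{proof}

Now let $L<L_c$, $a=L_c-L$ and $\nu=\nu_f$, and fix a smooth positive probability density $\rho$ on $N^k$. Fixing some coordinates does not increase $\norm{\Hess f}$, and by Lemma \ref{lem:marginal} neither does integrating some out. So every marginal of every conditional of $\nu$ has a potential with Hessian norm at most $L$.

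For $T\subset\{1,\dots,k\}$ let $\rho_T,\nu_T$ be the marginals on $N^T$. For $x\in N^T$ let $\rho^x,\nu^x$ be the conditional laws of the other coordinates, and let $\rho_i^x,\nu_i^x$ be their marginals at $i\notin T$. Define
\[
G_T=\E_{x\sim\rho_T}H(\rho^x|\nu^x)=H(\rho|\nu)-H(\rho_T|\nu_T),
\]
and, for $i\notin T$,
\[
h(i,T)=\E_{x\sim\rho_T}H(\rho_i^x|\nu_i^x),\quad j(i,T)=\E_{x\sim\rho_T}I(\rho_i^x|\nu_i^x),\quad w(i,T)=\E_{x\sim\rho_T}\norm{\rho_i^x-\nu_i^x}_*^2 .
\]
The chain rule gives $h(i,T)=G_T-G_{T\cup\{i\}}$.

\begin{lemma}[Revealed coordinates]\label{lem:revealed}
$\sum_{i\in T}j(i,T\setminus\{i\})\le2I(\rho|\nu)+8LG_T$.
\end{lemma}

\begin{proof}
The logarithm of the ratio of the conditional densities of $x_i$ given $x_{T\setminus\{i\}}$ differs from $\log(\rho_T/\nu_T)$ by a function that does not depend on $x_i$. So the left side equals $I(\rho_T|\nu_T)$. Differentiating $\rho_T/\nu_T=\E_{\nu^x}(\rho/\nu)$ gives
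\begin{equation}\label{score}
\grad\log\frac{\rho_T}{\nu_T}(x)=\E_{\rho^x}\grad_T\log\frac\rho\nu-b(x),\qquad b(x)=\E_{\rho^x}\grad_Tf-\E_{\nu^x}\grad_Tf,
\end{equation}
where $\grad_T$ is the gradient in the coordinates of $T$.

Let $f_T(x)=-\log\int e^{-f(x,y)}dy$. It belongs to $\F(N^T,L)$, and $\grad f_T=\E_{\nu^x}\grad_Tf$. For a tangent vector $v$ at $x$ put $x'=\Exp_x(-v)$. Taylor's formula, first for $f$ and then for $f_T$, gives
\begin{align*}
\log\E_{\nu^x}e^{\langle\grad_Tf,v\rangle}&\le\tfrac L2|v|^2+\log\E_{y\sim\nu^x}e^{f(x,y)-f(x',y)}\\
&=\tfrac L2|v|^2+f_T(x)-f_T(x')\le L|v|^2+\langle\grad f_T(x),v\rangle .
\end{align*}
By \eqref{DV}, $\langle b(x),v\rangle\le H(\rho^x|\nu^x)+L|v|^2$ for all $v$. Hence $|b(x)|^2\le4LH(\rho^x|\nu^x)$. Square \eqref{score}, apply Jensen's inequality to the first term, and integrate against $\rho_T$.
\end{proof}

\begin{lemma}[Hidden coordinates]\label{lem:hidden}
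$\sum_{i\notin T}w(i,T)\le4D^2G_T/a$.
\end{lemma}

\begin{proof}
Fix $x\in N^T$, functions $\varphi_i\in\F(N,1)$ and numbers $c_i\ge0$. Let $\Psi(y)=\sum_{i\notin T}c_i\varphi_i(y_i)$. Write $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ contains the terms with $c_i\le a/2$.

For $s\in[0,1]$, the probability measure proportional to $e^{s\Psi_1}\nu^x$ has a potential with Hessian norm at most $L+a/2$. Its spectral gap is at least $a/2$ by Theorem \ref{thm:product}. Denote its variance by $\Var_s$. Using \eqref{osc},
\[
\log\E_{\nu^x}e^{\Psi_1}-\E_{\nu^x}\Psi_1=\int_0^1(1-s)\Var_s\Psi_1\,ds\le\frac{D^2}a\sum_{c_i\le a/2}c_i^2 .
\]
For the remaining terms, $\osc\Psi_2\le\frac{D^2}4\sum_{c_i>a/2}c_i\le\frac{D^2}a\sum_{c_i>a/2}c_i^2$. Apply \eqref{DV} to $\Psi$ and take the supremum over the $\varphi_i$:
\[
\sum_{i\notin T}c_i\norm{\rho_i^x-\nu_i^x}_*\le H(\rho^x|\nu^x)+\frac{D^2}a\sum_{i\notin T}c_i^2 .
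\]
Choose $c_i=a\norm{\rho_i^x-\nu_i^x}_*/(2D^2)$ and integrate against $\rho_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LSI}]
Let $L<L_c$, and write $H=H(\rho|\nu)$ and $I=I(\rho|\nu)$. We may assume $I>0$. Let $T$ contain each index independently with probability $t$, and put $G(t)=\E G_T$. This is a polynomial in $t$, with $G(0)=H$, $G(1)=0$ and
\[
-G'(t)=\sum_{i=1}^k\E\bigl(G_{T\setminus\{i\}}-G_{T\cup\{i\}}\bigr)=\sum_{i=1}^k\E\,h(i,T\setminus\{i\}).
\]
The set $T\setminus\{i\}$ is independent of the event $i\in T$. Put $K(t)=I+G(t)$. Lemmas \ref{lem:revealed} and \ref{lem:hidden} give, for $0<t<1$,
\begin{align*}
J(t)&:=\sum_{i=1}^k\E\,j(i,T\setminus\{i\})=\frac1t\,\E\sum_{i\in T}j(i,T\setminus\{i\})\le\frac{CK(t)}t,\\
W(t)&:=\sum_{i=1}^k\E\,w(i,T\setminus\{i\})=\frac1{1-t}\,\E\sum_{i\notin T}w(i,T)\le\frac{CK(t)}{a(1-t)}.
\end{align*}
Lemma \ref{lem:site} applies to every $\nu_i^x$. Together with H\"older's inequality, over $i$, $T$ and $x$, it gives $-G'\le C\min\{J,J^{1-\beta}W^\beta\}$. Therefore
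\[
-\frac{K'(t)}{K(t)}\le C\min\Bigl\{\frac1t,\ \frac1{t^{1-\beta}\,a^\beta(1-t)^\beta}\Bigr\}.
\]
Let $t_0=a/(2L_c)\le1/2$. Use the second bound on $(0,t_0)$ and the first on $(t_0,1)$:
\[
\log\frac{I+H}I\le\frac C\beta\Bigl(\frac{2t_0}a\Bigr)^\beta+C\log\frac1{t_0}\le C+C\log\frac{2L_c}a .
\]
This is the log-Sobolev inequality with constant $ca^C$.

If $L=L_c$, the potential $(1-1/k)f$ is covered by the previous case with $a=L_c/k$. Since $N^k$ has diameter $\sqrt kD$, \eqref{osc} gives $\osc(f/k)\le L_cD^2/4$. The Holley--Stroock principle completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:GLA}}
Let $Q_x$ be the law of one GLA step from $x\in N^k$, and let $P_x$ be the law at time $\epsilon$ of the Langevin diffusion started at $x$. Let $V_i\in\F(N,L_c)$ be the function obtained from $f$ by freezing all coordinates except the $i$-th at their values in $x$. Then $Q_x$ is the product of the laws of $\Exp_{x_i}(Z_i)$, where
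\[
Z_i=-\epsilon\grad V_i(x_i)+\sqrt{2\epsilon}\,\xi_i .
\]
Let $\widehat Q_x$ be the product obtained by conditioning each $Z_i$ on $|Z_i|\le r_0$. By \eqref{osc}, $\E|Z_i|^4\le C\epsilon^2$. So each conditioning removes probability at most $C\epsilon^2$, and $\TV(Q_x,\widehat Q_x)\le Ck\epsilon^2$.

\begin{lemma}\label{lem:step}
For $\epsilon\le c$ and every $x\in N^k$, $H(\widehat Q_x|P_x)\le Ck\epsilon^2$.
\end{lemma}

\begin{proof}
First let $k=1$ and write $V=f$. The generator equals $e^{V/2}(\Delta-U)e^{-V/2}$, where $U=\frac14|\grad V|^2-\frac12\Delta V$ satisfies $|U|\le C$. By the Feynman--Kac formula the transition density is
\begin{equation}\label{FK}
p_t(x,y)\exp\bigl(\tfrac12(V(x)-V(y))+O(t)\bigr).
\end{equation}
In particular \eqref{heat2} also holds for this diffusion. Let $y=\Exp_x(v)$ with $|v|\le r_0$. The Jacobian of $\Exp_x$ at $v$ is $\exp(O(|v|^2))$, and $V(y)-V(x)=\langle\grad V(x),v\rangle+O(|v|^2)$. By \eqref{heat1} and \eqref{FK}, the densities of $\widehat Q_x$ and $P_x$ at $y$ both have the form
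\[
(4\pi\epsilon)^{-d/2}\exp\Bigl(-\frac{|v|^2}{4\epsilon}-\frac12\langle\grad V(x),v\rangle+O(\epsilon+|v|^2)\Bigr).
\]
Their log-ratio $\ell=\log(\widehat Q_x/P_x)$ is thus $O(\epsilon+|v|^2)$ on this ball. It is bounded, so $\ell\le1-e^{-\ell}+C\ell^2$. Integrating against $\widehat Q_x$ gives
\[
H(\widehat Q_x|P_x)\le P_x\{y:\dist(x,y)>r_0\}+C\epsilon^2\le C\epsilon^2 .
\]

For general $k$, put $f^x(y)=\sum_iV_i(y_i)$. Let $Y_t$ be the Langevin diffusion for $f^x$ started at $x$, and let $P'_x$ be the law of $Y_\epsilon$. The components of $Y$ are independent, so the first step gives $H(\widehat Q_x|P'_x)\le Ck\epsilon^2$. By \eqref{DV},
\begin{equation}\label{triangle}
H(\widehat Q_x|P_x)=H(\widehat Q_x|P'_x)+\E_{\widehat Q_x}\log\frac{P'_x}{P_x}\le2H(\widehat Q_x|P'_x)+\log\E_{P'_x}\frac{P'_x}{P_x}.
\end{equation}
The gradient of $f-f^x$ vanishes at $x$, so its norm at $y$ is at most $2L_c\dist(x,y)$. By Girsanov's theorem, the path law for $f$ on $[0,\epsilon]$ has density $\exp(\mathcal{M}-\frac12\langle\mathcal{M}\rangle)$ with respect to that of $Y$. Here $\mathcal{M}$ is the terminal value of a martingale with quadratic variation
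\[
\langle\mathcal{M}\rangle\le2L_c^2\sum_iA_i,\qquad A_i=\int_0^\epsilon\dist(x_i,Y_{t,i})^2dt .
\]
The $A_i$ are independent, bounded by $\epsilon D^2$, and have means at most $C\epsilon^2$. Data processing and Cauchy--Schwarz give
\[
\E_{P'_x}\frac{P'_x}{P_x}\le\E e^{-\mathcal{M}+\frac12\langle\mathcal{M}\rangle}\le\bigl(\E e^{-2\mathcal{M}-2\langle\mathcal{M}\rangle}\bigr)^{1/2}\bigl(\E e^{3\langle\mathcal{M}\rangle}\bigr)^{1/2}\le(1+C\epsilon^2)^{k/2},
\]
since the first factor in the product equals $1$. Substitute this in \eqref{triangle}.
\end{proof}

Start the chain with kernel $\widehat Q$ and the Langevin diffusion from the uniform distribution $\rho_0$. Denote their laws by $\widehat\rho_m$ and $\pi_t$. Coupling step by step gives $\TV(\rho_m,\widehat\rho_m)\le\min\{1,Cmk\epsilon^2\}\le C\epsilon\sqrt{mk}$. Lemma \ref{lem:step} and the chain rule give $H(\widehat\rho_m|\pi_{m\epsilon})\le Cmk\epsilon^2$. Finally $H(\rho_0|\nu_f)\le\osc f\le Ck$, so \eqref{decay} gives $H(\pi_{m\epsilon}|\nu_f)\le Cke^{-2\alpha(\nu_f)m\epsilon}$. The theorem follows from Pinsker's inequality and the triangle inequality.\qed

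\subsection{Proof of Theorem \ref{thm:lower}}
\paragraph{The construction.}
Fix $R\in(L_c,L)$. Since $R$ is not admissible, some pair $V,\varphi$ with $\norm{\Hess V}<R$ violates \eqref{BL}. Put $\mu=\nu_V$, $A=R+\Hess V$ and $q=A^{-1}[\grad\varphi]$. After normalizing $\varphi$,
\[
\E_\mu\varphi=0,\qquad\Var_\mu\varphi=1,\qquad q_0:=\E_\mu q<1 .
\]
Choose $b>1$ with $bq_0<1$, and $\eta>0$ with $\eta\norm{\grad\varphi}_\infty^2\le(L-R)/4$. Let $\chi:\mathbb{R}\to[0,1]$ be smooth and compactly supported in $(-\infty,1/b)$, with $\chi(q_0)=1$. Choose $\tau>2$ so large that $b(\tau-2)^2/2\ge\tau^2/2+2$.

There is a smooth even function $\Phi\ge0$ such that
\begin{equation}\label{Phi}
\Phi=0\text{ on }[-1,1],\quad-\eta\le\Phi''\le b,\quad\Phi'\text{ has compact support},\quad\Phi(\tau)\ge\tau^2/2+2 .
\end{equation}
To obtain it, let $\Phi''$ vanish on $[0,1]$, take values in $[0,b]$ on $[1,\tau+1]$, and equal $b$ on $[2,\tau]$. Beyond $\tau+1$, give it values in $[-\eta,0]$ and bounded support, so that $\int_0^\infty\Phi''=0$.

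For signs $s\in\{1,-1\}^k$ and a number $r\in(0,1)$ define
\[
\bar\varphi_s(x)=\frac1k\sum_is_i\varphi(x_i),\qquad\bar q(x)=\frac1k\sum_iq(x_i),\qquad U_s=kr^2\,\Phi(\bar\varphi_s/r)\,\chi(\bar q),
\]
and let
\[
f_0(x)=\sum_iV(x_i),\qquad f_s=f_0-U_s .
\]
Note that $f_s=f_0$ on the open set $\{|\bar\varphi_s|<r\}$.

\begin{lemma}\label{lem:gadget}
There are $r>0$ and $k_0$ such that for all $k\ge k_0$ and all $s$,
\[
\norm{\Hess f_s}\le\frac{L+R}2,\qquad\nu_{f_s}\{|\bar\varphi_s|\le r\}\le e^{-kr^2}.
\]
\end{lemma}

\begin{proof}
In this proof the constants do not depend on $r$, $k$ or $s$. The gradients of $\bar\varphi_s$ and $\bar q$ have norm at most $C/\sqrt k$. Their Hessians are block diagonal, with norm at most $C/k$. The product rule gives
\begin{align*}
\Hess U_s={}&k\Phi''\chi\,d\bar\varphi_s\otimes d\bar\varphi_s
+kr\Phi'\bigl(\chi\Hess\bar\varphi_s+\chi'(d\bar\varphi_s\otimes d\bar q+d\bar q\otimes d\bar\varphi_s)\bigr)\\
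&+kr^2\Phi\bigl(\chi'\Hess\bar q+\chi''d\bar q\otimes d\bar q\bigr).
\end{align*}
All terms except the first have norm $O(r)$. Let $v=(v_i)$ be a unit tangent vector. By Cauchy--Schwarz,
\[
k\,d\bar\varphi_s(v)^2=\frac1k\Bigl(\sum_is_i\langle\grad\varphi(x_i),v_i\rangle\Bigr)^2\le\bar q\sum_iA(x_i)[v_i]=\bar q\,\bigl(R+\Hess f_0[v]\bigr).
\]
Wherever $\chi(\bar q)\ne0$ we have $b\bar q\le1$. Since $\Phi''\le b$, it follows that $\Hess f_s[v]\ge-R-Cr$. Since $\Phi''\ge-\eta$, we also have $\Hess f_s[v]\le R+\eta\norm{\grad\varphi}_\infty^2+Cr$. This proves the first claim for small $r$.

Let $\pi$ be the product probability measure whose $i$-th factor is proportional to $e^{r\tau s_i\varphi}\mu$. Taylor expansion in each factor gives
\[
\E_\pi\bar\varphi_s=r\tau+O(r^2),\qquad\E_\pi\bar q=q_0+O(r),\qquad H(\pi|\mu^{\otimes k})=kr^2\bigl(\tau^2/2+O(r)\bigr).
\]
Both averages have variance at most $C/k$ under $\pi$. The functions $\Phi$ and $\chi$ are bounded and Lipschitz, so \eqref{DV} yields
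\[
\log\E_{\mu^{\otimes k}}e^{U_s}\ge\E_\pi U_s-H(\pi|\mu^{\otimes k})\ge kr^2\Bigl(\Phi(\tau)-\frac{\tau^2}2-Cr-\frac C{r\sqrt k}\Bigr).
\]
By \eqref{Phi} this is at least $kr^2$, once we fix $r$ small and then take $k$ large. The measure $\nu_{f_s}$ is proportional to $e^{U_s}\mu^{\otimes k}$, and $U_s=0$ on $\{|\bar\varphi_s|\le r\}$. The second claim follows.
\end{proof}

From here on $r$ is fixed as in the lemma.

\paragraph{Part 1.}
Consider an algorithm with at most $m$ queries, and fix its internal randomness. Run it on $f_0$, and list its query points and its output. These at most $m+1$ points do not depend on $s$. Draw $s$ uniformly. For each listed point $y$, Hoeffding's inequality gives
\[
\mathbb{P}_s\{|\bar\varphi_s(y)|\ge r\}\le2e^{-c_1k},\qquad c_1=\frac{r^2}{2\norm\varphi_\infty^2}.
\]
If none of these events occurs, then $f_s$ agrees with $f_0$ near every listed point. By induction over the queries, the run on $f_s$ is then the same as the run on $f_0$, and its output lies in $\{|\bar\varphi_s|<r\}$. Average over the internal randomness and choose a suitable $s$. For this $s$, Lemma \ref{lem:gadget} gives
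\[
\TV(\rho,\nu_{f_s})\ge1-2(m+1)e^{-c_1k}-e^{-r^2k}.
\]
Part 1 follows with $c=\min\{c_1,r^2\}/3$.

\paragraph{Part 2.}
Let $k$ be even and let $s$ have equally many signs of each kind. Exchanging the two groups of coordinates preserves $\nu_{f_s}$ and changes the sign of $\bar\varphi_s$. Let $\zeta:\mathbb{R}\to[-1,1]$ be smooth and odd, with $\zeta=1$ on $[1,\infty)$. The function $\zeta(\bar\varphi_s/r)$ has mean zero. By Lemma \ref{lem:gadget}, its variance is at least $1-e^{-kr^2}$ and its mean squared gradient is at most $Ce^{-kr^2}$. Hence $\lambda(\nu_{f_s})\le e^{-ck}$ for large $k$. For odd $k$, use this potential and test function on the first $k-1$ coordinates.\qed

\subsection{Proof of Proposition \ref{prop:cut}}
Let $E$ be the edge set. Assign to each vertex $u$ a block $x^u\in N^\ell$, where $\ell=C_1p^3$ and $C_1$ is a large even integer. Fix a balanced $s\in\{1,-1\}^\ell$. With $f_s$ and $\zeta$ as above, put $\zeta_u=\zeta(\bar\varphi_s(x^u)/r)$ and
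\[
f(x)=\sum_uf_s(x^u)+p\sum_{\{u,v\}\in E}\zeta_u\zeta_v .
\]
The cut associated with $x$ is given by the signs of the numbers $\bar\varphi_s(x^u)$.

Each product $\zeta_u\zeta_v$ has Hessian norm at most $C/\ell$. Hence $\norm{\Hess f}\le(L+R)/2+Cp^3/\ell\le L$ if $C_1$ is large. The second term of $f$ has oscillation at most $p^3$. By Lemma \ref{lem:gadget}, the $\nu_f$-probability that some block has $|\bar\varphi_s(x^u)|\le r$ is therefore at most $pe^{p^3-\ell r^2}$. This is less than $0.01$ if $C_1$ is large.

On the complementary event every $\zeta_u$ equals $1$ or $-1$. Under $\nu_{f_s}$ the two values have the same probability, by the symmetry used in Part 2. So, conditionally on this event, the probability of a cut with $e$ crossing edges is proportional to $\exp(2pe)$. The cuts that are not maximum have total conditional probability at most $2^p\exp(-2p)<0.02$. A sample of $\nu_f$ thus gives a maximum cut with probability at least $0.9$.\qed

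\end{document}
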